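\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\lV}{\underline{\mathcal{V}}}
\newcommand{\uV}{\overline{\mathcal{V}}}
\newcommand{\lH}{\underline{H}}
\newcommand{\uH}{\overline{H}}
\newcommand{\mk}{\mathsf{k}}
\newcommand{\sD}{\mathsf{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
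\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Generalized Dynkin games without comparison]{Generalized Dynkin games without a comparison principle: A necessary and sufficient condition for the existence of a value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 60G40, 91A15. Secondary: 60H20, 60H30.}
\keywords{Doubly reflected BSDE, inhomogeneous Poisson process, generalized Dynkin game, comparison principle, Isaacs condition}

\begin{abstract}
We consider the Dynkin game under the nonlinear expectation of a BSDE driven by a Brownian motion and finitely many inhomogeneous Poisson processes. The driver is stochastic Lipschitz, with bounded integrated coefficients, and the comparison principle is allowed to fail. We prove that the game has a value, at every starting time and for all ordered square-integrable RCLL barriers, if and only if the driver satisfies an explicit finite-dimensional minimax identity. For one Poisson process, the identity says that the driver plus the compensator term is monotone in the jump variable, in either direction. When the identity holds and the barriers satisfy Mokobodzki's condition, the value solves a doubly reflected BSDE whose driver is a monotone envelope of the given one. The equation with the original driver yields the value for all such barriers only under the usual comparison condition.
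\end{abstract}

\maketitle

\section{Introduction}

Since the work of Cvitani\'c and Karatzas \cite{CK}, doubly reflected backward stochastic differential equations (DRBSDEs) have been a standard way to compute the value of a Dynkin game. Suppose that the noise consists of a Brownian motion $B$ and Poisson processes $N^{(1)},\dots,N^{(d)}$ with intensities $\lambda_t=(\lambda^{(1)}_t,\dots,\lambda^{(d)}_t)$. For right-continuous barriers with left limits (RCLL) such that $L\le U$ and $L_T=U_T=\xi$, the equation reads
\begin{equation}\label{drbsde}
\left\{
\begin{aligned}
\text{(i)}\ & Y_t=\xi+\int_t^T f(s,Y_s,Z_s,V_s)\,ds+\int_t^T d(K^+_s-K^-_s)-\int_t^T Z_s\,dB_s-\int_t^T V_s\cdot d\widetilde N_s;\\
\text{(ii)}\ & L_t\le Y_t\le U_t,\quad t\in[0,T];\\
\text{(iii)}\ & \int_0^T (Y_{t-}-L_{t-})\,dK^+_t=\int_0^T (U_{t-}-Y_{t-})\,dK^-_t=0 .
\end{aligned}
\right.
\end{equation}
In the generalized Dynkin game of Dumitrescu, Quenez and Sulem \cite{DQS}, a maximizer picks a stopping time $\tau$ and a minimizer picks a stopping time $\sigma$. The payoff
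\begin{equation}\label{payoff}
\cI(\tau,\sigma)=L_\tau\one_{\{\tau\le\sigma\}}+U_\sigma\one_{\{\sigma<\tau\}}
\end{equation}
is evaluated by the nonlinear expectation $\cE^f$ of the BSDE with driver $f$. Those authors showed, under Mokobodzki's condition and for monotone $\cE^f$, that the game has a value and that this value is $Y$.

Later work weakened the assumptions on the barriers. Grigorova et al.\ \cite{GIOQ} went beyond right-continuity, and Klimsiak and Rzymowski \cite{KR} removed Mokobodzki's condition in the Brownian case. These results use the monotonicity of $\cE^f$, which is also assumed in recent work on optimal stopping such as \cite{BLO}. With jumps, monotonicity is a real restriction \cite{BBP}. The usual hypothesis \cite{Royer,QS} is that the increments of $f$ in $v$ are controlled by linear forms $\sum_k\zeta^{(k)}\lambda^{(k)}(v_k-v_k')$ with $\zeta^{(k)}\ge-1$ for every $k$. In other words,
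\begin{equation}\label{F}
F_{t,y,z}(v):=f(t,y,z,v)+\lambda_t\cdot v
\end{equation}
is non-decreasing in each coordinate of $v$. We call this the \emph{comparison condition}.

Recently, Elmansouri and Hdhiri \cite{EH} studied \eqref{drbsde} and the associated game for inhomogeneous Poisson processes and stochastic Lipschitz drivers. Their assumption (H5) bounds only the sum of the kernels from below: $\sum_k\zeta^{(k)}>-1$. For $d\ge2$ this admits drivers for which $\cE^f$ is not monotone (see Section \ref{sec:sum}), and so it raises a question that, to our knowledge, has not been considered. \emph{For which drivers does the generalized Dynkin game have a value, and which equation does the value solve?}

We answer this question for stochastic Lipschitz drivers with bounded integrated coefficients and ordered square-integrable RCLL barriers, with the payoff \eqref{payoff}.
\begin{enumerate}
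\item The game has a value at all times and for all barriers if and only if the functions $F_{t,y,z}$ satisfy a finite-dimensional Isaacs condition (Theorem \ref{thm:main}). If $d=1$, or if $f$ is convex or concave in $v$, the condition says that $F_{t,y,z}$ is non-increasing in some coordinates and non-decreasing in the others.
\item In that case the game has the same value as the game with driver
\begin{equation}\label{fhat}
\widehat f(t,y,z,v):=\max\big\{F_{t,y,z}(w):\ a\le w\le a\vee v\big\}-\lambda_t\cdot v,\qquad a_k:=L^{\circ,k}_t-y,
\end{equation}
where $L_t^{\circ,k}$ is the value taken by $L$ if $N^{(k)}$ jumps at time $t$. Under Mokobodzki's condition the value solves the DRBSDE with driver $\widehat f$, and we give explicit $\varepsilon$-saddle points (Theorem \ref{thm:suff}).
\item The DRBSDE with driver $f$ gives the value for all barriers satisfying Mokobodzki's condition if and only if the comparison condition holds (Corollary \ref{cor:classical}).
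\item For every driver, under Mokobodzki's condition, the solutions of two explicit DRBSDEs lie between the lower and upper values (Theorem \ref{thm:bounds}). They therefore identify the value whenever it exists.
\end{enumerate}

The mechanism is as follows. Between two jumps the BSDE is a Brownian equation and preserves order. The evaluations just after a jump enter this equation through $F$, so at each instant the players face a static game with payoff $F$. If $F$ decreases in $v_k$, a jump of $N^{(k)}$ exchanges their objectives, and both stop at once.

For linear $f$, the operator $\cE^f$ is an expectation under a signed measure. Multiplying the barriers by its density gives a classical game with unordered payoffs, as studied by Laraki and Solan \cite{LS} and Guo \cite{Guo}. In that case the existence of a value at time $0$ can also be approached through their results, and Theorem \ref{thm:bounds} parallels the unique candidate for the value found in \cite{Guo}. This reduction is not available for nonlinear $f$. We work instead with sets of attainable evaluations, as Karnam, Ma and Zhang \cite{KMZ} did for control problems without comparison. We also use the $\varepsilon$-hitting times of Lepeltier and Maingueneau \cite{LM}.

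Section \ref{sec:prelim} fixes the framework. Section \ref{sec:bounds} introduces the static game and proves the bounds valid for every driver. Section \ref{sec:value} shows that the Isaacs condition is sufficient and necessary. Section \ref{sec:appl} applies the results to game options and to the condition of \cite{EH}.

\section{Preliminaries and assumptions}\label{sec:prelim}

Fix $T>0$ and put $[d]=\{1,\dots,d\}$. A complete probability space carries a one-dimensional Brownian motion $B$ and Poisson processes $N^{(k)}$, $k\in[d]$, all independent. The intensities $\lambda^{(k)}$ are deterministic, positive and integrable on $[0,T]$. We set
\[
\widetilde N^{(k)}=N^{(k)}-\int_0^\cdot\lambda^{(k)}_s ds,\qquad \bar N=\sum_kN^{(k)},\qquad \bar\lambda=\sum_k\lambda^{(k)},\qquad \|v\|_\lambda^2=\sum_k\lambda_t^{(k)}v_k^2 .
\]
The filtration $(\cF_t)_{t\le T}$ is the usual augmentation of the one generated by $(B,N)$, so $(B,\widetilde N)$ has the predictable representation property. We write $\cT_\theta$ for the stopping times with values in $[\theta,T]$, and $\E_\theta=\E[\,\cdot\,|\cF_\theta]$. Inequalities and maxima of vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. We use the following spaces.
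\begin{itemize}
\item $\mathcal S^2$: adapted RCLL processes $X$ with $\E\sup_t|X_t|^2<\infty$.
\item $\mathcal K^2$: predictable non-decreasing elements of $\mathcal S^2$ that start at $0$.
\item $\mathcal H^2$: real predictable processes $Z$ with $\E\int_0^T|Z_s|^2ds<\infty$.
\item $\mathcal V^2_\lambda$: $\R^d$-valued predictable processes $V$ with $\E\int_0^T\|V_s\|_\lambda^2ds<\infty$.
\end{itemize}

\subsection*{Conditions on the data}
\begin{itemize}
\item[\textbf{(H1)}] The driver $f(\cdot,y,z,v)$ is predictable. There is a positive predictable process $\alpha$ with $\alpha^2\ge1+\bar\lambda$ such that $A_t:=\int_0^t\alpha_s^2ds$ is bounded, $f_0/\alpha\in\mathcal H^2$ for $f_0:=f(\cdot,0,0,0)$, and
\[
|f(t,y,z,v)-f(t,y',z',v')|\le\alpha_t^2|y-y'|+\alpha_t|z-z'|+\alpha_t\|v-v'\|_\lambda .
\]
\item[\textbf{(H2)}] $L,U\in\mathcal S^2$, $L\le U$ and $L_T=U_T=:\xi$.
\item[\textbf{(H3)}] (Mokobodzki's condition.) A difference of two supermartingales in $\mathcal S^2$ lies between $L$ and $U$.
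\end{itemize}
Assumption \textbf{(H1)} covers the stochastic Lipschitz drivers used for the games in \cite{EH}. It implies that $F_{t,y,z}$ is $2\alpha_t$-Lipschitz for $\|\cdot\|_\lambda$. Throughout, $C$ denotes a constant that depends only on $\|A_T\|_\infty$ and may change from line to line.

\subsection*{The nonlinear expectation}
Let $\nu\in\cT_0$ and $\chi\in\mathbb L^2(\cF_\nu)$. The BSDE on $[0,T]$ with driver $f\one_{[0,\nu]}$ and terminal value $\chi$ has a unique solution $(X,Z,V)\in\mathcal S^2\times\mathcal H^2\times\mathcal V_\lambda^2$. We set $\cE^f_{t,\nu}(\chi)=X_t$. Take a second set of data $(f',\nu',\chi')$ with the same $\alpha$, denote differences by a bar, and let $\bar f=f\one_{[0,\nu]}-f'\one_{[0,\nu']}$. Then
\begin{equation}\label{apriori}
\E_\theta\Big[\sup_{t\ge\theta}|\bar X_t|^2+\int_\theta^T\big(|\bar Z_s|^2+\|\bar V_s\|^2_\lambda\big)ds\Big]\le C\,\E_\theta\Big[|\bar\chi|^2+\int_\theta^T\frac{|\bar f(s,X'_s,Z'_s,V'_s)|^2}{\alpha_s^2}ds\Big].
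\end{equation}
These standard facts come from It\^o's formula for $e^{\beta A}|\bar X|^2$ and do not use comparison; see \cite{EKH} and \cite[Section 3.2]{EH}. They have four consequences.
\begin{itemize}
\item \emph{Flow property}: $X_\theta=\cE^f_{\theta,\eta}(X_\eta)$ for $\theta\le\eta\le\nu$.
\item \emph{Locality}: if $(\nu,\chi)=(\nu',\chi')$ on $E\in\cF_\theta$, then $\cE^f_{\theta,\nu}(\chi)=\cE^f_{\theta,\nu'}(\chi')$ on $E$.
\item \emph{Continuity}: if $\nu_n\to\nu$ a.s.\ and $\chi_n\to\chi$ in $\mathbb L^2$, then $\cE^f_{\cdot,\nu_n}(\chi_n)\to X$ in $\mathcal S^2$.
\item For $\theta\le\theta'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{short}
|X_\theta-\E_\theta X_{\theta'}|^2\le C\,\E_\theta[A_{\theta'}-A_\theta]\;\E_\theta\Big[\chi^2+\int_0^T|f_0/\alpha|^2ds\Big].
\end{equation}
\end{itemize}

For $\tau,\sigma\in\cT_\theta$ let $J_\theta(\tau,\sigma)=\cE^f_{\theta,\tau\wedge\sigma}(\cI(\tau,\sigma))$. For general $\tau,\sigma\in\cT_0$ we put $J_\theta(\tau,\sigma)=J_\theta(\tau\vee\theta,\sigma\vee\theta)$. The lower and upper values are
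\[
\lV_\theta=\esssup_{\tau\in\cT_\theta}\essinf_{\sigma\in\cT_\theta}J_\theta(\tau,\sigma),\qquad
\uV_\theta=\essinf_{\sigma\in\cT_\theta}\esssup_{\tau\in\cT_\theta}J_\theta(\tau,\sigma).
\]

Recall that an RCLL process is left-upper semicontinuous (l.u.s.c.) along stopping times when its jumps at predictable times are non-negative.

\begin{proposition}\label{prop:exist}
Under \textbf{(H1)}--\textbf{(H3)}, equation \eqref{drbsde} has a unique solution in $\mathcal S^2\times\mathcal H^2\times\mathcal V^2_\lambda\times\mathcal K^2\times\mathcal K^2$ with $dK^+\perp dK^-$. Uniqueness also holds on each interval $[t_0,T]$. If $L$ (resp.\ $-U$) is l.u.s.c.\ along stopping times, then $K^+$ (resp.\ $K^-$) is continuous.
\end{proposition}

\begin{proof}
For constant $\lambda$ and $\alpha$ this is \cite[Theorems 3.5, 3.7 and 4.1]{DQS}, and the same argument applies. When the driver is a process $g$ with $g/\alpha\in\mathcal H^2$, the construction there uses only Snell envelopes, martingale representation and $\int_0^T|g_s|ds\in\mathbb L^2$. For two solutions with the same barriers, (iii) gives $\bar Y_-\,d(\bar K^+-\bar K^-)\le0$. By It\^o's formula, the Picard map is therefore a contraction for the squared norm $\E\int_{t_0}^Te^{\beta A}(\alpha^2Y^2+Z^2+\|V\|_\lambda^2)ds$ when $\beta$ is large. Finally, $\Delta K^+_\nu>0$ at a predictable time $\nu$ forces $L_\nu\le Y_\nu<Y_{\nu-}=L_{\nu-}$, and similarly for $K^-$.
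\end{proof}

\subsection*{Values after a jump}
For $\theta\in\cT_0$ let
\[
\rho=\rho(\theta)=\inf\{t>\theta:\Delta\bar N_t=1\}\wedge T .
\]
Almost surely there is no jump at $T$. On $\{\rho<T\}$ exactly one process $N^{(k)}$ jumps at $\rho$, and we denote its index by $\mk$. For a stopping time $\eta$ with $\theta\le\eta\le\rho$ and non-negative predictable processes $\Phi^k$, the compensation formula reads
\begin{equation}\label{comp}
\E_\theta\big[\Phi^{\mk}_\rho\one_{\{\eta=\rho<T\}}\big]=\E_\theta\int_\theta^\eta\sum_k\Phi^k_s\lambda^{(k)}_s\,ds .
\end{equation}

\begin{lemma}\label{lem:rep}
\begin{itemize}
\item[(i)] For each $E\in\cF_\rho$ there is a predictable process $S$, with values in the subsets of $[d]$, such that $E=\{\mk\in S_\rho\}$ on $\{\rho<T\}$. We say that $S$ \emph{encodes} $E$.
\item[(ii)] For each $X\in\mathcal S^2$ there is a unique $X^\circ\in\mathcal V^2_\lambda$ such that $X_t=X^{\circ,k}_t$ whenever $\Delta N^{(k)}_t=1$. The map $X\mapsto X^\circ$ is linear, bounded and order preserving.
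\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi\in\mathbb L^2(\cF_\rho)$, and let $V$ be the jump integrand of the martingale $M_t=\E_t\chi$. Then $\chi=M_{\rho-}+V^{\mk}_\rho$ on $\{\rho<T\}$. For $\chi=\one_E$, take $S_t=\{k:M_{t-}+V_t^k=1\}$. This proves (i).

For (ii), let $\rho_0=0$ and $\rho_{n+1}=\rho(\rho_n)$. Define $X^\circ=M_-+V$ on $(\rho_{n-1},\rho_n]$, using $\chi=X_{\rho_n}$. Uniqueness, linearity and monotonicity follow from \eqref{comp}. With $\Lambda=\int_0^T\bar\lambda_sds$ we have $\mathbb P(\rho_{n+1}=T\,|\,\cF_{\rho_n})\ge e^{-\Lambda}$. Hence
\[
\E\int_0^T\|X^\circ_s\|_\lambda^2ds=\E\sum_{n\ge1}X_{\rho_n}^2\one_{\{\rho_n<T\}}\le e^\Lambda\,\E\sum_{n\ge1}X_{\rho_n}^2\one_{\{\rho_n<T=\rho_{n+1}\}}\le e^\Lambda\,\E\sup_tX_t^2 .\qedhere
\]
\end{proof}

\section{Doubly reflected BSDEs: Bounds for an arbitrary driver}\label{sec:bounds}

Assumptions \textbf{(H1)} and \textbf{(H2)} are in force in this section.

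\subsection{Presentation}
Consider the following static game. The maximizer chooses the set $S\subset[d]$ of jump types at which to stop, and the minimizer chooses a set $R\subset[d]$. The vectors $a,b,c\in\R^d$ stand for the lower barrier, the continuation value and the upper barrier after a jump, measured from the value before it. The outcome $w^{S,R}=w^{S,R}(a,b,c)$ is
\[
w^{S,R}_k=a_k\ \ (k\in S),\qquad w^{S,R}_k=c_k\ \ (k\in R\setminus S),\qquad w^{S,R}_k=b_k\ \ (k\notin S\cup R).
\]
For a continuous function $\phi:\R^d\to\R$ we set
\[
H^\flat\phi(a,b,c)=\max_S\min_R\phi(w^{S,R}),\qquad H^\sharp\phi(a,b,c)=\min_R\max_S\phi(w^{S,R}).
\]
For $*\in\{\flat,\sharp\}$ define
\[
f^*(t,y,z,v)=H^*F_{t,y,z}(L^\circ_t-y,\;v,\;U^\circ_t-y)-\lambda_t\cdot v .
\]
Maxima and minima preserve Lipschitz constants. Together with Lemma \ref{lem:rep}, this shows that $f^\flat$ and $f^\sharp$ satisfy \textbf{(H1)} with $3\alpha$ in place of $\alpha$. The same is true of $\widehat f$, as one sees by writing $w_k=(1-s_k)a_k+s_k(a_k\vee v_k)$, $s\in[0,1]^d$, in \eqref{fhat}. Under \textbf{(H3)}, we denote by $Y^f$, $Y^\flat$, $Y^\sharp$ and $\widehat Y$ the first components of the solutions of \eqref{drbsde} with drivers $f$, $f^\flat$, $f^\sharp$ and $\widehat f$.

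\begin{definition}
A \emph{reference solution} is a square-integrable solution $(Y,Z,V,K^+,K^-)$ of \eqref{drbsde} in which the driver is replaced by a process $g$ with $g/\alpha\in\mathcal H^2$. We attach to it
\[
h_t=g_t+\lambda_t\cdot V_t,\qquad \phi_t=F_{t,Y_{t-},Z_t},\qquad a_t=L_t^\circ-Y_{t-},\qquad c_t=U^\circ_t-Y_{t-}.
\]
\end{definition}

The predictable processes $K^\pm$ do not jump together with $\bar N$. Hence $Y^\circ=Y_-+V$, and $a_t\le V_t\le c_t$ holds $d\mathbb P\otimes dt$-a.e. Given $\theta$ and $\varepsilon\ge0$, put
\[
\tau^\varepsilon=\inf\{t\ge\theta:Y_t\le L_t+\varepsilon\},\qquad \sigma^\varepsilon=\inf\{t\ge\theta:Y_t\ge U_t-\varepsilon\}.
\]
By right-continuity, for all $\tau,\sigma\in\cT_\theta$,
\begin{equation}\label{eps}
\cI(\tau^\varepsilon,\sigma)\ge Y_{\tau^\varepsilon\wedge\sigma}-\varepsilon,\qquad \cI(\tau,\sigma^\varepsilon)\le Y_{\tau\wedge\sigma^\varepsilon}+\varepsilon .
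\end{equation}
If $\varepsilon>0$, the Skorokhod conditions show that $K^+$ is constant on $[\theta,\tau^\varepsilon]$ and $K^-$ is constant on $[\theta,\sigma^\varepsilon]$. This remains true for $\varepsilon=0$ when $K^\pm$ are continuous.

\subsection{A priori estimate up to the next jump}
The next lemma takes the place of the comparison theorem. For $\rho=\rho(\theta)$ and $\delta\in\mathbb L^2(\cF_\rho)$, write
\[
|\delta|_\theta=\big(\E_\theta[e^{21(A_\rho-A_\theta)}\delta^2]\big)^{1/2}.
\]

\begin{lemma}\label{lem:step}
Fix a reference solution and stopping times $\theta\le\eta\le\rho=\rho(\theta)$, and put $G=\{\eta=\rho<T\}$. Let $\chi\in\mathbb L^2(\cF_\eta)$, $\delta\in\mathbb L^2(\cF_\rho)$, and let $w$ be an $\R^d$-valued predictable process such that
\[
|\chi-Y_{\rho-}-w^{\mk}_\rho|\le\delta\quad\text{on }G .
\]
Then there is a positive continuous process $\Gamma$ on $[\theta,T]$, with $\E_\theta[\sup\Gamma+\sup\Gamma^{-1}]\le C$, such that
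\begin{equation}\label{step}
\cE^f_{\theta,\eta}(\chi)-Y_\theta=\E_\theta\Big[\Gamma_\eta(\chi-Y_\eta)\one_{G^c}+\int_\theta^\eta\Gamma_s\big\{(\phi_s(w_s)-h_s)ds-dK^+_s+dK^-_s\big\}\Big]+r,
\end{equation}
where $|r|\le\frac12|\delta|_\theta$.
\end{lemma}

\begin{proof}
Let $(X,Z^X,V^X)$ be the solution that defines $\cE^f_{\cdot,\eta}(\chi)$. Put $W=V^X+X_--Y_-$, so that $W^{\mk}_\rho=\chi-Y_{\rho-}$ on $G$. On $[\theta,\eta]$ consider the difference killed at the jump,
\[
D_t=(X_t-Y_t)(1-\bar N_t+\bar N_\theta).
\]
On $(\theta,\eta]$ we have $V^X=W-D_-$. By \textbf{(H1)} there are predictable processes $\mu,\beta$, vanishing outside $(\theta,\eta]$, with $|\mu|\le2\alpha^2$, $|\beta|\le\alpha$ and
\[
F_{s,X_{s-},Z^X_s}(V_s^X)=\phi_s(W_s)+(\mu_s-\bar\lambda_s)D_{s-}+\beta_s(Z^X_s-Z_s).
\]
Writing both equations with the uncompensated processes $N^{(k)}$, we obtain on $(\theta,\eta]$
\begin{align*}
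dD_s={}&-\big(\phi_s(W_s)-h_s+\mu_sD_{s-}+\beta_s(Z_s^X-Z_s)\big)ds+dK_s^+-dK_s^-\\
&+(Z_s^X-Z_s)\,dB_s-D_{s-}(d\bar N_s-\bar\lambda_sds).
\end{align*}
Let $d\Gamma=\Gamma(\mu\,ds+\beta\,dB)$ with $\Gamma_\theta=1$. Since $A_T$ is bounded, every conditional moment of $\sup\Gamma$ and of $\sup\Gamma^{-1}$ is bounded in terms of $\|A_T\|_\infty$. By It\^o's formula,
\[
\Gamma D+\int_\theta^\cdot\Gamma_s\{(\phi_s(W_s)-h_s)ds-dK_s^++dK_s^-\}
\]
is a local martingale on $[\theta,\eta]$. Its supremum is integrable, so it is a martingale. This gives \eqref{step} with $r=\E_\theta\int_\theta^\eta\Gamma_s(\phi_s(W_s)-\phi_s(w_s))ds$. By the Cauchy--Schwarz inequality,
\[
r^2\le4\,\E_\theta\Big[\int_\theta^T\Gamma_s^2e^{-21(A_s-A_\theta)}dA_s\Big]\;\E_\theta\Big[\int_\theta^\eta e^{21(A_s-A_\theta)}\|W_s-w_s\|_\lambda^2ds\Big].
\]
The second expectation is at most $|\delta|_\theta^2$ by \eqref{comp}. For the first, put $\Psi=\Gamma^2e^{-21(A-A_\theta)}$. Since $2\mu+\beta^2\le5\alpha^2$, the process $\Psi+16\int_\theta^\cdot\Psi\,dA$ is a non-negative local supermartingale that starts at $1$. The first expectation is therefore at most $1/16$.
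\end{proof}

\subsection{Attainable evaluations}
When $F$ is not monotone, a player may need a prescribed evaluation after a jump, rather than an extreme one. Let $\cA_\theta(\sigma)$ and $\cB_\theta(\tau)$ be the closures in $\mathbb L^2$ of $\{J_\theta(\tau,\sigma):\tau\in\cT_\theta\}$ and $\{J_\theta(\tau,\sigma):\sigma\in\cT_\theta\}$, respectively. We show that these sets behave like intervals as long as the opponent has not stopped. The proof uses the familiar device of tossing a coin with a short Brownian increment.

\begin{lemma}\label{lem:att}
Let $(\mathcal C,O)$ be either $(\cA_\theta(\sigma),\{\sigma\le\theta\})$ or $(\cB_\theta(\tau),\{\tau\le\theta\})$.
\begin{itemize}
\item[(i)] If $x_0,x_1\in\mathcal C$ and $E\in\cF_\theta$, then $x_1\one_E+x_0\one_{E^c}\in\mathcal C$. Moreover, $\mathcal C$ contains its essential supremum and its essential infimum.
\item[(ii)] Let $x_0,x_1\in\mathcal C$. If $x$ is $\cF_\theta$-measurable, lies between $x_0$ and $x_1$, and equals $x_0$ on $O$, then $x\in\mathcal C$.
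\item[(iii)] Let $\tau,\sigma\in\cT_\theta$, $\rho=\rho(\theta)$, $\eta=\tau\wedge\sigma\wedge\rho$ and $\chi=\cI(\tau,\sigma)\one_{\{\eta<\rho\}}+x\one_{\{\eta=\rho\}}$. If $x\in\cA_\rho(\sigma)$, then $\cE^f_{\theta,\eta}(\chi)\in\cA_\theta(\sigma)$. If $x\in\cB_\rho(\tau)$, then $\cE^f_{\theta,\eta}(\chi)\in\cB_\theta(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
We treat $\cA_\theta(\sigma)$ and may assume $\sigma\ge\theta$. The proof for $\cB_\theta(\tau)$ is the same, with the right-continuity of $U$ replacing that of $L$. By \eqref{apriori}, all the variables $J_\theta(\tau,\sigma)$ are dominated by one element of $\mathbb L^2$. For them, convergence in probability thus implies convergence in $\mathbb L^2$.

(i) The first claim follows by pasting stopping times and using locality. Hence $\mathcal C$ is a lattice, and its essential bounds are monotone limits of its elements.

(ii) Write $x=px_1+(1-p)x_0$, where $p\in[0,1]$ is $\cF_\theta$-measurable and vanishes on $O$. Keeping $p$ fixed, we may assume by approximation that $x_i=J_\theta(\tau_i,\sigma)$ with $\tau_i\in\cT_\theta$. Put $\theta_n=\theta+\one_{O^c}(T-\theta)/n$. With $\Phi$ the standard normal distribution function, let
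\[
E_n=O^c\cap\Big\{\Phi\Big(\frac{B_{\theta_n}-B_\theta}{\sqrt{\theta_n-\theta}}\Big)\le p\Big\}\in\cF_{\theta_n},\qquad\text{so that }\ \mathbb P(E_n|\cF_\theta)=p .
\]
Let $\tau^n$ equal $\tau_1\vee\theta_n$ on $E_n$ and $\tau_0\vee\theta_n$ elsewhere. Denote by $X^n$ and $X^{i,n}$ the $\cE^f$-evaluation processes of $\cI(\tau^n,\sigma)$ and $\cI(\tau_i\vee\theta_n,\sigma)$.

We have $\cI(\tau_i\vee\theta_n,\sigma)\to\cI(\tau_i,\sigma)$ a.s.\ and in $\mathbb L^2$. Indeed, the two payoffs agree for large $n$ outside $\{\tau_i=\theta<\sigma\}$, and on that event $L_{\theta_n}\to L_\theta$. The continuity of $\cE^f$ and the right-continuity of its paths give $X^{i,n}_{\theta_n}\to x_i$ in $\mathbb L^2$. By locality, $X^n_{\theta_n}=\one_{E_n}X^{1,n}_{\theta_n}+\one_{E_n^c}X^{0,n}_{\theta_n}$, whence $\E_\theta X^n_{\theta_n}\to x$. Now \eqref{short} yields $J_\theta(\tau^n,\sigma)\to x$.

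(iii) By continuity we may take $x=J_\rho(\tau',\sigma)$ with $\tau'\in\cT_\rho$. Let $\tau''=\tau\one_{\{\tau<\rho\}}+\tau'\one_{\{\tau\ge\rho\}}$. By locality, the evaluation of $\cI(\tau'',\sigma)$ at time $\eta$ equals $\chi$. The flow property gives $J_\theta(\tau'',\sigma)=\cE^f_{\theta,\eta}(\chi)$.
\end{proof}

\subsection{Bounds on the lower and upper values}

\begin{proposition}\label{prop:bounds}
Fix a reference solution.
\begin{itemize}
\item[(i)] If $h_t\ge H^\flat\phi_t(a_t,V_t,c_t)$ a.e., then $\lV_\theta\le Y_\theta$ for every $\theta\in\cT_0$.
\item[(ii)] If $h_t\le H^\sharp\phi_t(a_t,V_t,c_t)$ a.e., then $Y_\theta\le\uV_\theta$ for every $\theta\in\cT_0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Fix $\tau\in\cT_0$. For every $\theta$ put $m_\theta=\essinf\cB_\theta(\tau)$ and $\delta_\theta=(m_\theta-Y_\theta)^+$. Since $m_\theta\le J_\theta(\tau,\theta)\le U_\theta$, we have $\delta_\theta\le U_\theta-L_\theta$. We must show that $\delta_\theta=0$.

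Fix $\theta$ and $\rho=\rho(\theta)$. Let $S$ encode $\{\tau\le\rho\}$, and let $R_t$ be a predictable minimizer of $R\mapsto\phi_t(w^{S_t,R}(a_t,V_t,c_t))$. Then $w_t=w^{S_t,R_t}(a_t,V_t,c_t)$ satisfies $\phi_t(w_t)\le h_t$ a.e. Let
\[
x_0=J_\rho(\tau,\rho)=L_\rho\one_{\{\tau\le\rho\}}+U_\rho\one_{\{\tau>\rho\}}.
\]
Define $x=Y_\rho\vee m_\rho$ on $\{\tau>\rho,\ \mk\notin R_\rho\}$ and $x=x_0$ elsewhere. Then $m_\rho\le x\le x_0$, so $x\in\cB_\rho(\tau)$ by Lemma \ref{lem:att}. Moreover,
\begin{equation}\label{target}
|x-Y_{\rho-}-w^{\mk}_\rho|\le\delta_\rho\ \text{ on }\{\rho<T\},\qquad x=Y_T\ \text{ on }\{\rho=T\}.
\end{equation}
Apply Lemma \ref{lem:att}(iii) to the pair $(\tau\vee\theta,\sigma^\varepsilon)$ with $\varepsilon>0$, and then Lemma \ref{lem:step}. By \eqref{eps} we have $\chi-Y_\eta\le\varepsilon$ on $G^c$, and $K^-$ is constant on $[\theta,\eta]$. Therefore
\[
m_\theta-Y_\theta\le\cE^f_{\theta,\eta}(\chi)-Y_\theta\le C\varepsilon+\tfrac12|\delta_\rho|_\theta .
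\]
Letting $\varepsilon\to0$ gives $\E[e^{21A_\theta}\delta_\theta^2]\le\frac14\E[e^{21A_\rho}\delta_\rho^2]$. The supremum of the left-hand side over $\theta\in\cT_0$ is finite and at most a quarter of itself, so it is zero.

(ii) Fix $\sigma$, and put $m_\theta=\esssup\cA_\theta(\sigma)\ge L_\theta$ and $\delta_\theta=(Y_\theta-m_\theta)^+$. Let $R$ encode $\{\sigma\le\rho\}$, and let $S_t$ be a predictable best reply to $R_t$. Then $w_t=w^{S_t,R_t}(a_t,V_t,c_t)$ satisfies $\phi_t(w_t)\ge h_t$ a.e. Let $x_0$ equal $J_\rho(T,\sigma)=U_\rho$ on $\{\rho<T,\ \mk\in R_\rho\setminus S_\rho\}$, and $J_\rho(\rho,\sigma)=L_\rho$ elsewhere. Let $x=Y_\rho\wedge m_\rho$ on $\{\sigma>\rho,\ \mk\notin S_\rho\}$, and $x=x_0$ elsewhere.

By Lemma \ref{lem:att}, $x\in\cA_\rho(\sigma)$, and \eqref{target} holds. Using the pair $(\tau^\varepsilon,\sigma\vee\theta)$ we get $m_\theta-Y_\theta\ge-C\varepsilon-\frac12|\delta_\rho|_\theta$. We conclude as in (i).
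\end{proof}

Since $H^\flat\le H^\sharp$, both parts of the proposition apply to $Y^\flat$ and to $Y^\sharp$. This proves the main result of the section.

\begin{theorem}\label{thm:bounds}
Under \textbf{(H1)}--\textbf{(H3)}, for every $\theta\in\cT_0$,
\[
\lV_\theta\le Y^\flat_\theta\wedge Y^\sharp_\theta\le Y^\flat_\theta\vee Y^\sharp_\theta\le\uV_\theta\quad\text{a.s.}
\]
In particular, if the game has a value at $\theta$, this value is $Y^\flat_\theta=Y^\sharp_\theta$.
\end{theorem}

\section{Existence of a value}\label{sec:value}

\subsection{The Isaacs condition}
In Section \ref{sec:bounds} each player replied to a known stopping time. A player who commits first has less control. After a jump of type $k$, the maximizer can fix the outcome at $a_k$ by stopping, or keep it above $b_k$ by continuing. The minimizer can confine it to $\{a_k,c_k\}$ by stopping, or keep it below $b_k$ by continuing. For $a\le b\le c$ we therefore define
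\begin{align*}
P_S&=\{w\in\R^d:\ w_k=a_k\text{ for }k\in S,\ \ w_k\ge b_k\text{ for }k\notin S\},\\
Q_R&=\{w\in\R^d:\ w_k\in\{a_k,c_k\}\text{ for }k\in R,\ \ w_k\le b_k\text{ for }k\notin R\},
\end{align*}
and
\[
\lH\phi(a,b,c)=\max_S\inf_{P_S}\phi,\qquad \uH\phi(a,b,c)=\min_R\sup_{Q_R}\phi .
\]
Because $w^{S,R}\in P_S\cap Q_R$, we always have
\begin{equation}\label{chain}
\lH\phi\le H^\flat\phi\le H^\sharp\phi\le\uH\phi .
\end{equation}

\begin{definition}
A continuous function $\phi:\R^d\to\R$ satisfies the \emph{Isaacs condition} if $\lH\phi(a,b,c)=\uH\phi(a,b,c)$ for all $a\le b\le c$.
\end{definition}

The corresponding assumption on the driver is the following.
\begin{itemize}
\item[\textbf{(H4)}] For $d\mathbb P\otimes dt$-a.e.\ $(\omega,t)$ and all $(y,z)$, the function $F_{t,y,z}$ satisfies the Isaacs condition.
\end{itemize}
We say that $\phi$ has \emph{fixed directions} if, for some $S_0\subset[d]$, it is non-increasing in $v_k$ for $k\in S_0$ and non-decreasing in $v_k$ for $k\notin S_0$.

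\begin{lemma}\label{lem:geom}
Let $\phi:\R^d\to\R$ be continuous.
\begin{itemize}
\item[(i)] If $\phi$ has fixed directions, it satisfies the Isaacs condition, and $S=R=S_0$ is optimal.
\item[(ii)] If $d=1$, then $H^\flat\phi=H^\sharp\phi=\phi(a)\vee(\phi(b)\wedge\phi(c))$. This equals $\lH\phi$ for all $a\le b\le c$ if and only if $\phi$ is quasi-convex. It equals $\uH\phi$ for all $a\le b\le c$ if and only if $\phi$ is quasi-concave.
\item[(iii)] Under the Isaacs condition, $\phi$ is monotone on every line parallel to a coordinate axis, and all the terms of \eqref{chain} equal $\max\{\phi(w):a\le w\le b\}$.
\item[(iv)] If $d=1$, or if $\phi$ is convex or concave, the Isaacs condition holds if and only if $\phi$ has fixed directions.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Both $\inf_{P_{S_0}}\phi$ and $\sup_{Q_{S_0}}\phi$ equal $\phi(w^{S_0,S_0})$.

(ii) The formula follows from the distributivity of $\vee$ and $\wedge$. Call this number $H$. We have
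\[
\lH\phi=\phi(a)\vee\inf_{[b,\infty)}\phi,\qquad \uH\phi=(\phi(a)\vee\phi(c))\wedge\sup_{(-\infty,b]}\phi .
\]
Let $\phi$ be quasi-convex. If $\phi(b)\le\phi(a)$, then $H=\phi(a)\le\lH\phi$. Otherwise $\phi\ge\phi(b)$ on $[b,\infty)$, and $H=\phi(b)\le\lH\phi$. Conversely, the equality $H=\lH\phi$ with $c=b$ gives $\phi(b)\le\phi(a)\vee\phi(x)$ for all $a\le b\le x$.

Let $\phi$ be quasi-concave. If $\phi(c)\le\phi(b)$, then $H=\phi(a)\vee\phi(c)\ge\uH\phi$. Otherwise $\phi\le\phi(b)$ on $(-\infty,b]$, and $H=\phi(b)\ge\uH\phi$. Conversely, the equality $H=\uH\phi$ with $a=b$ gives $\phi(b)\ge\phi(x)\wedge\phi(c)$ for all $x\le b\le c$.

(iii) Let $a\le b\le c$ lie on a line parallel to an axis, and let $\psi$ be the restriction of $\phi$ to that line. Intersecting $P_S$ and $Q_R$ with the line gives $\lH\phi\le\lH\psi\le\uH\psi\le\uH\phi$. By (ii), $\psi$ is both quasi-convex and quasi-concave, hence monotone. It follows that the maximum of $\phi$ over any box $[a,b]$ is attained at a vertex, so it equals $H^\flat\phi(a,b,b)=\lH\phi(a,b,b)$. Finally, $\lH\phi$ does not depend on $c$.

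(iv) Use (i) and (iii). A finite convex function that is non-increasing along one line is non-increasing along all parallel lines with the same orientation \cite[Theorem 8.6]{Rock}. For concave $\phi$, apply this to $-\phi$.
\end{proof}

\begin{remark}
For $d\ge2$ the Isaacs condition lies strictly between the two monotonicity properties above. The function $\tanh v_1\tanh v_2$ is monotone on every line parallel to an axis. It fails the condition at $a=(-1,0)$, $b=(1,0)$, $c=(1,1)$, where its maximum over $[a,b]$ is $0$ and $\uH\phi>0$. The function $(2+\tanh v_2)\tanh v_1$ does not have fixed directions, yet it satisfies the condition: take $S=R=\emptyset$ if $b_1\ge0$, and $S=R=\{2\}$ otherwise.
\end{remark}

\subsection{Sufficiency and saddle points}
Given a reference solution, let $S_t$ and $R_t$ be predictable optimizers in $\lH\phi_t(a_t,V_t,c_t)$ and $\uH\phi_t(a_t,V_t,c_t)$. They exist because the inner extrema can be taken over countable sets. For $\theta\in\cT_0$ put
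\[
\pi^S=\inf\{t>\theta:\Delta N^{(k)}_t=1\text{ for some }k\in S_t\}\wedge T,
\]
define $\pi^R$ in the same way, and set
\begin{equation}\label{saddle}
\widehat\tau^\varepsilon=\tau^\varepsilon\wedge\pi^S,\qquad \widehat\sigma^\varepsilon=\sigma^\varepsilon\wedge\pi^R .
\end{equation}

\begin{proposition}\label{prop:verif}
Assume \textbf{(H1)} and \textbf{(H2)}, fix a reference solution, and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] If $h_t\le\lH\phi_t(a_t,V_t,c_t)$ a.e., then $J_\theta(\widehat\tau^\varepsilon,\sigma)\ge Y_\theta-C\varepsilon$ for all $\sigma\in\cT_\theta$.
\item[(ii)] If $h_t\ge\uH\phi_t(a_t,V_t,c_t)$ a.e., then $J_\theta(\tau,\widehat\sigma^\varepsilon)\le Y_\theta+C\varepsilon$ for all $\tau\in\cT_\theta$.
\end{itemize}
If $K^+$ and $K^-$ are continuous, one may take $\varepsilon=0$.
\end{proposition}

\begin{proof}
(i) Let $\nu=\widehat\tau^\varepsilon\wedge\sigma$ and $X=\cE^f_{\cdot,\nu}(\cI(\widehat\tau^\varepsilon,\sigma))$. Put $\rho_0=\theta$, $\rho_{n+1}=\rho(\rho_n)$ and
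\[
E_n=\{\rho_n\le\nu,\ \rho_n<\pi^S\}\in\cF_{\rho_n},\qquad \delta_n=(Y_{\rho_n}-X_{\rho_n})^+\one_{E_n}.
\]
Define $w_t^k=a_t^k$ for $k\in S_t$, and $w^k_t=V_t^k\vee(X_t^{\circ,k}-Y_{t-})$ for $k\notin S_t$. Then $w_t\in P_{S_t}$, so $\phi_t(w_t)\ge h_t$ a.e.

We apply Lemma \ref{lem:step} at the initial time $\rho_n$. Take $\eta=\nu\wedge\rho_{n+1}$ on $E_n$, $\eta=\rho_n$ elsewhere, and $\chi=X_\eta$. Then $G\subset E_n$, and there are three cases on $E_n$.
\begin{itemize}
\item On $G^c$, either $\eta=T$ or $\eta=\nu<\pi^S$. In both cases $\chi\ge Y_\eta-\varepsilon$ by \eqref{eps}.
\item On $G\cap\{\mk\in S_{\rho_{n+1}}\}$ we have $\widehat\tau^\varepsilon=\rho_{n+1}\le\sigma$, so $\chi=L_{\rho_{n+1}}$.
\item On the rest of $G$ the event $E_{n+1}$ occurs, so $(Y_{\rho_{n+1}}-\chi)^+=\delta_{n+1}$.
\end{itemize}
Thus the lemma applies with $\delta=\delta_{n+1}$. Since $K^+$ is constant on $[\theta,\nu]$, it gives $\delta_n\le C\varepsilon+\frac12|\delta_{n+1}|_{\rho_n}$.

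Let $m_n=(\E_\theta[e^{21(A_{\rho_n}-A_\theta)}\delta_n^2])^{1/2}$. Minkowski's inequality yields $m_n\le C\varepsilon+\frac12m_{n+1}$. Since $X,Y\in\mathcal S^2$, we have $\sup_nm_n<\infty$ a.s. Hence $(Y_\theta-X_\theta)^+=m_0\le2C\varepsilon$.

(ii) Argue in the same way with the pair $(\tau,\widehat\sigma^\varepsilon)$, with $\pi^R$ in place of $\pi^S$, and with $\delta_n=(X_{\rho_n}-Y_{\rho_n})^+\one_{E_n}$. For $k\notin R_t$ take $w_t^k=V_t^k\wedge(X_t^{\circ,k}-Y_{t-})$. For $k\in R_t$ take $w^k_t=c^k_t$ if $X^{\circ,k}_t=U^{\circ,k}_t$, and $w^k_t=a^k_t$ otherwise. Then $w_t\in Q_{R_t}$, so $\phi_t(w_t)\le h_t$ a.e. In the second case above we now have $\widehat\sigma^\varepsilon=\rho_{n+1}\le\tau$. Hence $\chi\in\{L_{\rho_{n+1}},U_{\rho_{n+1}}\}$, and again $\chi=Y_{\rho_{n+1}-}+w^{\mk}_{\rho_{n+1}}$. The rest is unchanged, with the inequalities reversed.
\end{proof}

\begin{theorem}\label{thm:suff}
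Assume \textbf{(H1)}--\textbf{(H4)}. For every $\theta\in\cT_0$,
\[
\lV_\theta=\uV_\theta=\widehat Y_\theta\ge Y^f_\theta\quad\text{a.s.}
\]
For $\varepsilon>0$, the stopping times \eqref{saddle} built from $\widehat Y$ satisfy
\[
J_\theta(\tau,\widehat\sigma^\varepsilon)-C\varepsilon\le\widehat Y_\theta\le J_\theta(\widehat\tau^\varepsilon,\sigma)+C\varepsilon,\qquad\tau,\sigma\in\cT_\theta .
\]
If $L$ and $-U$ are l.u.s.c.\ along stopping times, then $(\widehat\tau^0,\widehat\sigma^0)$ is a saddle point.
\end{theorem}

\begin{proof}
Take the solution with driver $\widehat f$ as reference solution. Then $h_t$ is a.e.\ the maximum of $\phi_t$ over $[a_t,V_t]$. By Lemma \ref{lem:geom}(iii), both parts of Proposition \ref{prop:verif} apply. With Proposition \ref{prop:exist}, this proves everything except $\widehat Y\ge Y^f$.

For that inequality, consider the game with driver $\widehat f$. The function $\widehat F=\widehat f+\lambda\cdot v$ is non-decreasing in $v$, and the operation \eqref{fhat} leaves $\widehat f$ unchanged. By what we have just proved, this game also has the value $\widehat Y$. For the reference solution $Y^f$ we have $h_t=F(V_t)\le\widehat F(V_t)=H^\sharp\widehat F(a_t,V_t,c_t)$, where the subscripts $(t,Y^f_{t-},Z_t)$ are omitted. Proposition \ref{prop:bounds}(ii), applied to this game, gives $Y^f_\theta\le\widehat Y_\theta$.
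\end{proof}

\subsection{Necessity}
We call a pair $(L,U)$ \emph{regular} if it satisfies \textbf{(H2)} and the following two properties:
\begin{itemize}
\item $U-L$ is bounded below by a positive constant on $[0,T)$;
\item between $L$ and $U$ lies the sum of a square-integrable martingale and an adapted absolutely continuous process with square-integrable variation.
\end{itemize}
Regular pairs satisfy \textbf{(H3)}. They also satisfy the complete separation and semimartingale assumptions of \cite{EH}.

\begin{proposition}\label{prop:nec}
Assume \textbf{(H1)} and let $*\in\{\flat,\sharp\}$. Suppose that $\uV_{t_0}=Y^*_{t_0}$ for every regular pair and every $t_0\in[0,T)$. Then, for a.e.\ $(\omega,t)$,
\[
\uH F_{t,y,z}(a,b,c)=H^*F_{t,y,z}(a,b,c)\qquad\text{for all }y,z\text{ and all }a\le b\le c .
\]
The same statement holds with $\lV$ and $\lH$ in place of $\uV$ and $\uH$. If $f$ is deterministic, the hypothesis is needed only for $t_0=0$.
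\end{proposition}

\begin{proof}
We speak of the upper case and the lower case. The idea is to move one barrier very far away, for a very short time, just after the first jump. A player who has not stopped by then gives the opponent a long interval of attainable evaluations.

Fix $t_0\in[0,T)$, $y,z\in\R$ and vectors with $a_k<b_k<c_k$ for all $k$. For a finite non-empty set $\sD\subset[0,\infty)$, define $P_S^{\sD}$ and $Q_R^{\sD}$ by replacing the constraints $w_k\ge b_k$ and $w_k\le b_k$ with $w_k\in b_k+\sD$ and $w_k\in b_k-\sD$. Let $\lH^{\sD}$ and $\uH^{\sD}$ be the corresponding quantities. Until Step 4 we assume that $\sD$ contains $0$ and all the numbers $b_k-a_k$ and $c_k-b_k$. Then $w^{S,R}\in P^{\sD}_S\cap Q^{\sD}_R$, so $\lH^{\sD}\le H^*\le\uH^{\sD}$ at $(a,b,c)$. Put $\gamma=1+\max_k(c_k-a_k)$ and take $M\ge\gamma+\max\sD$.

\smallskip
\textbf{Step 1: construction of the barriers.}
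Let $\rho=\rho(t_0)$. For an $\cF_\rho$-measurable integer $n\ge2$, to be chosen below, put
\[
\rho''=\rho+\frac{T-\rho}{n},\qquad \rho'=\frac{\rho+\rho''}{2}.
\]
Define adapted RCLL processes $\ell$ and $u$ by
\[
(\ell,u)=(1,1)\text{ on }[0,\rho),\qquad(\ell,u)=(b_{\mk}-a_{\mk},\,c_{\mk}-b_{\mk})\text{ on }[\rho,T),\qquad\ell_T=u_T=0,
\]
with one exception. On $[\rho',\rho'')$ we set $\ell=M^2$ in the upper case, and $u=M^2$ in the lower case.

Let $Z=z\one_{(t_0,\rho]}$ and $V=b\one_{(t_0,\rho]}$. On $[0,t_0]$ put $Y=y$ and $h=0$. After $t_0$, let $Y$ solve the forward equation
\[
dY_t=-h_t\,dt+Z_t\,dB_t+V_t\cdot dN_t,\qquad h_t=H^*F_{t,Y_{t-},Z_t}(V_t-\ell^\circ_t,\,V_t,\,V_t+u_t^\circ).
\]
Pathwise, this is an ordinary differential equation with the integrable Lipschitz coefficient $\alpha^2$. We have $|h|\le|f_0|+\alpha^2(|Y_-|+C_1)$ a.e., for a constant $C_1$ that does not depend on $n$. By Gronwall's lemma, $\sup_t Y_t^2+\int_0^T|h/\alpha|^2ds$ is bounded by an integrable variable that does not depend on $n$.

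Set $L=Y-\ell$ and $U=Y+u$. This pair is regular, and $(Y,Z,V,0,0)$ is a reference solution. On $[t_0,T]$ it solves the DRBSDE with driver $f^*$, so $Y=Y^*$ there. On $(t_0,\rho]$ we have $(a_t,V_t,c_t)=(a,b,c)$ a.e. On $[t_0,\rho)$,
\begin{equation}\label{ode}
Y_t=y-\int_{t_0}^tH^*F_{s,Y_s,z}(a,b,c)\,ds+z(B_t-B_{t_0}),
\end{equation}
so this part of $Y$ depends on neither $M$ nor $n$.

Let $\nu$ be a stopping time in $[\rho,\rho'']$, and let $\psi$ be $\cF_\nu$-measurable with $|\psi|\le M^2$. By \eqref{short} and the bound above,
\[
\big|\cE^f_{\rho,\nu}(Y_\nu+\psi)-Y_\rho-\E_\rho\psi\big|^2\le\E_\rho[A_{\rho''}-A_\rho]\;\E_\rho[\Xi],
\]
where $\Xi$ is integrable and does not depend on $n$, $\nu$ or $\psi$. We take for $n$ the smallest integer $n\ge2$ that makes the right-hand side at most $M^{-2}$. Thus
\begin{equation}\label{lin}
\big|\cE^f_{\rho,\nu}(Y_\nu+\psi)-Y_{\rho-}-b_{\mk}-\E_\rho\psi\big|\le1/M\quad\text{on }\{\rho<T\}.
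\end{equation}

\smallskip
\textbf{Step 2: the upper case.}
Fix $\sigma\in\cT_{t_0}$ and put $q=\mathbb P(\sigma\ge\rho'\,|\,\cF_\rho)$. On $\{\rho<T\}$ we have $J_\rho(\rho,\sigma)-Y_{\rho-}=a_{\mk}$, and \eqref{lin} gives
\[
J_\rho(\rho',\sigma)-Y_{\rho-}\le c_{\mk}+1-qM^2,\qquad
|J_\rho(\rho'',\sigma)-Y_{\rho-}-c_{\mk}|\le q(c_{\mk}-a_{\mk})+1/M .
\]
On $\{q<1/M\}$ the last bound is at most $\gamma/M$. On $\{q\ge1/M,\ \rho<T\}$ we have $\sigma>\rho$ and, using Theorem \ref{thm:bounds},
\[
J_\rho(\rho',\sigma)\le Y_{\rho-}+b_{\mk}-\max\sD,\qquad \esssup\cA_\rho(\sigma)\ge\uV_\rho\ge Y_{\rho-}+b_{\mk}.
\]
Let $R$ encode $\{q<1/M\}$, and let $w_t$ be a predictable maximizer of $\phi_t$ over the finite set $Q^{\sD}_{R_t}$. By the inequalities above and Lemma \ref{lem:att}(i)--(ii), there is $x\in\cA_\rho(\sigma)$ such that $|x-Y_{\rho-}-w^{\mk}_\rho|\le\gamma/M$ on $\{\rho<T\}$. Moreover, a.e.\ on $(t_0,\rho]$,
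\[
\phi_t(w_t)-h_t\ge\Delta_t:=(\uH^{\sD}-H^*)\phi_t(a,b,c)\ge0 .
\]

Apply Lemma \ref{lem:att}(iii) to the pair $(T,\sigma)$, and then Lemma \ref{lem:step}. Note that $\chi-Y_\eta=1$ on $\{\sigma<\rho\}$. With $\Theta=1\wedge\int_{t_0}^\rho\Delta_sds$, we obtain
\begin{align*}
\esssup\cA_{t_0}(\sigma)-y+\frac{C\gamma}{M}&\ge\E_{t_0}\Big[\Gamma_\sigma\one_{\{\sigma<\rho\}}+\int_{t_0}^{\sigma\wedge\rho}\Gamma_s\Delta_s\,ds\Big]\\
&\ge\E_{t_0}[\Theta\inf\Gamma]\ge\frac1C\big(\E_{t_0}\sqrt\Theta\big)^2 .
\end{align*}
The last step is the Cauchy--Schwarz inequality. The variable $\Theta$ depends on neither $\sigma$ nor $M$. Take the essential infimum over $\sigma$, use the hypothesis $\uV_{t_0}=y$, and let $M\to\infty$. We find $\Theta=0$, that is, $\Delta=0$ a.e.\ on $(t_0,\rho)$.

\smallskip
\textbf{Step 3: the lower case.}
Fix $\tau\in\cT_{t_0}$ and put $q=\mathbb P(\tau>\rho'\,|\,\cF_\rho)$. On $\{\rho<T\}$, \eqref{lin} now gives
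\[
J_\rho(\tau,\rho')-Y_{\rho-}\ge a_{\mk}-1+qM^2,\qquad|J_\rho(\tau,\rho'')-Y_{\rho-}-a_{\mk}|\le q(c_{\mk}-a_{\mk})+1/M .
\]
On $\{q\ge1/M,\ \rho<T\}$ we have $\tau>\rho$ and
\[
J_\rho(\tau,\rho')\ge Y_{\rho-}+b_{\mk}+\max\sD,\qquad\essinf\cB_\rho(\tau)\le\lV_\rho\le Y_{\rho-}+b_{\mk}.
\]
Let $S$ encode $\{q<1/M\}$, and let $w_t$ be a predictable minimizer of $\phi_t$ over $P^{\sD}_{S_t}$. As before, some $x\in\cB_\rho(\tau)$ is within $\gamma/M$ of $Y_{\rho-}+w^{\mk}_\rho$ on $\{\rho<T\}$. Define $\Theta$ from $\Delta_t=(H^*-\lH^{\sD})\phi_t(a,b,c)$. For the pair $(\tau,T)$ we have $\chi-Y_\eta=-1$ on $\{\tau<\rho\}$, and the computation of Step 2 gives
\[
y-\essinf\cB_{t_0}(\tau)+\frac{C\gamma}M\ge\frac1C\big(\E_{t_0}\sqrt\Theta\big)^2 .
\]
The hypothesis $\lV_{t_0}=y$ again forces $\Delta=0$ a.e.\ on $(t_0,\rho)$.

\smallskip
\textbf{Step 4: removal of the parameters.}
We treat the upper case; the lower case is symmetric. Let $t_0,y,z,a,b,c$ and the elements of $\sD$ range over rational values, and discard the union of the countably many exceptional sets. Take a remaining point $(\omega,t)$ and a rational $t_0$ with $t_0<t<\rho(t_0)$.

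The map $y\mapsto Y_t$ given by \eqref{ode} is a homeomorphism of $\R$, because it is the flow of a Lipschitz differential equation. It sends the rationals to a dense set. Hence
\[
\uH^{\sD}F_{t,y,z}(a,b,c)\le H^*F_{t,y,z}(a,b,c)\qquad\text{for all }y\in\R .
\]
The left-hand side increases with $\sD$, so the inequality holds for every finite non-empty set $\sD$ of non-negative rationals. For fixed $\sD$ it extends by continuity to all $z$ and all $a\le b\le c$. Letting $\sD$ increase to $\mathbb Q\cap[0,\infty)$ gives $\uH F_{t,y,z}\le H^*F_{t,y,z}$, and equality follows from \eqref{chain}.

A suitable $t_0$ exists whenever $t\in(0,T)$ is not a jump time of $\bar N$, which proves the claim. If $f$ is deterministic, $t_0=0$ is enough, since $\mathbb P(\rho(0)>t)>0$ for every $t<T$.
\end{proof}

\subsection{General case}
We can now state the main result. It does not require Mokobodzki's condition.

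\begin{theorem}\label{thm:main}
For a driver satisfying \textbf{(H1)}, the following are equivalent.
\begin{itemize}
\item[(a)] Assumption \textbf{(H4)} holds.
\item[(b)] $\lV_\theta=\uV_\theta$ for every pair of barriers satisfying \textbf{(H2)} and every $\theta\in\cT_0$.
\item[(c)] $\lV_t=\uV_t$ for every regular pair of barriers and every $t\in[0,T)$.
\end{itemize}
If $f$ is deterministic, it is enough to take $t=0$ in \textup{(c)}. When these conditions hold, the games with drivers $f$ and $\widehat f$ have the same value for every pair satisfying \textbf{(H2)}.
\end{theorem}

\begin{proof}
Clearly (b) implies (c). Under (c), Theorem \ref{thm:bounds} gives $\lV_t=Y^\flat_t=\uV_t$ for regular pairs. Proposition \ref{prop:nec} then yields $\lH F=H^\flat F=\uH F$, which is (a). The same argument proves the claim for deterministic $f$.

Assume (a), and let $(L,U)$ satisfy \textbf{(H2)}. Sample $L$ at the successive times at which it has moved by at least $1/n$, keep the first $m$ steps, and truncate at $\pm m$. For $m=m(n)$ large enough, this produces bounded processes $L^n$, each of bounded total variation, with $L^n\to L$ in $\mathcal S^2$. The pairs $(L^n,L^n+U-L)$ satisfy \textbf{(H2)} and \textbf{(H3)}. Let $\widehat f^n$ be the driver \eqref{fhat} built from $L^n$. By Theorem \ref{thm:suff} and its proof, the games with these barriers and with drivers $f$ and $\widehat f^n$ have a common value.

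We have $|\widehat f^n-\widehat f|\le2\alpha\|(L^n-L)^\circ\|_\lambda$. By \eqref{apriori}, the criterion of each approximating game differs from that of its limit by at most
\[
C\Big(\E_\theta\Big[\sup_t|L^n_t-L_t|^2+\int_0^T\|(L^n-L)^\circ_s\|_\lambda^2\,ds\Big]\Big)^{1/2},
\]
uniformly in $(\tau,\sigma)$. This bound tends to $0$ in $\mathbb L^2$ by Lemma \ref{lem:rep}. Hence the lower and upper values of the two limiting games all coincide.
\end{proof}

For one Poisson process, each half of the Isaacs condition has its own meaning. In the next two corollaries, properties of $F_{t,y,z}$ are meant for a.e.\ $(\omega,t)$ and all $(y,z)$. Identities between values are meant for all $\theta\in\cT_0$ and all barriers satisfying \textbf{(H2)}--\textbf{(H3)}.

\begin{corollary}\label{cor:one}
Let $d=1$ and assume \textbf{(H1)}. Then
\[
f^\flat(t,y,z,v)=f^\sharp(t,y,z,v)=F_{t,y,z}(L^\circ_t-y)\vee\big(F_{t,y,z}(v)\wedge F_{t,y,z}(U^\circ_t-y)\big)-\lambda_tv .
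\]
Moreover:
\begin{itemize}
\item[(i)] $\lV=Y^\flat$ if and only if $F_{t,y,z}$ is quasi-convex;
\item[(ii)] $\uV=Y^\flat$ if and only if $F_{t,y,z}$ is quasi-concave;
\item[(iii)] $\lV=\uV$ if and only if $F_{t,y,z}$ is monotone, in a direction that may depend on $(\omega,t,y,z)$.
\end{itemize}
\end{corollary}

\begin{proof}
Use Lemma \ref{lem:geom}(ii). Sufficiency follows from Theorem \ref{thm:bounds} and Proposition \ref{prop:verif}, and necessity from Theorem \ref{thm:bounds} and Proposition \ref{prop:nec}.
\end{proof}

\begin{corollary}\label{cor:classical}
Let $d\ge1$ and assume \textbf{(H1)}. Then $\lV=\uV=Y^f$ if and only if $F_{t,y,z}$ is non-decreasing in each coordinate.
\end{corollary}

\begin{proof}
If $F$ is non-decreasing, then \textbf{(H4)} holds, and $\widehat f=f$ whenever $v\ge L^\circ-y$. Hence $\widehat Y=Y^f$, and Theorem \ref{thm:suff} recovers the result of \cite{DQS}.

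Conversely, the identity implies \textbf{(H4)} and $Y^f=Y^\flat$. Take the barriers constructed in Step 1 of the proof of Proposition \ref{prop:nec}, with $*=\flat$. On $[t_0,T]$, the process $Y^f$ is the process $Y$ of that step. Its left limits stay away from those of the barriers, so there is no reflection. Uniqueness of the canonical decomposition and Lemma \ref{lem:geom}(iii) give
\[
\phi_t(b)=h_t=\max_{[a,b]}\phi_t\ge\phi_t(a)\quad\text{a.e.\ on }(t_0,\rho).
\]
The argument of Step 4 turns this into $F_{t,y,z}(a)\le F_{t,y,z}(b)$ for all $a\le b$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Game options under non-monotone pricing rules}
Consider a linear driver satisfying \textbf{(H1)},
\[
f(t,y,z,v)=-r_ty+\beta_tz+\sum_k\zeta^{(k)}_t\lambda^{(k)}_tv_k ,
\]
with no sign restriction on $1+\zeta^{(k)}$. The operator $\cE^f$ is a discounted expectation under a measure that may be signed. For example, let a stock have the return $(r+\mu)dt+\varsigma\,dB+\gamma\cdot d\widetilde N$. Its minimal martingale measure \cite{Schweizer} has $\zeta^{(k)}=-\mu\gamma^{(k)}/(\varsigma^2+\|\gamma\|_\lambda^2)$, which can be smaller than $-1$.

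Here $F$ has fixed directions, so a game option with barriers satisfying \textbf{(H2)} always has an $\cE^f$-value. Under \textbf{(H3)}, this value solves \eqref{drbsde} with the driver
\begin{equation}\label{linear}
f(t,y,z,v)+\sum_k\big(1+\zeta^{(k)}_t\big)^-\lambda^{(k)}_t\big(y+v_k-L^{\circ,k}_t\big).
\end{equation}
In the strategies \eqref{saddle}, both parties stop at the first jump whose type $k$ satisfies $\zeta^{(k)}_t<-1$, however far the value is from the barriers.

Lemma \ref{lem:geom}(iv) and Theorem \ref{thm:main} also settle two nonlinear pricing rules.
\begin{itemize}
\item \emph{Uncertain jump premia.} Let $f=\max_{\zeta\in\mathcal Z}\sum_k\zeta_k\lambda_t^{(k)}v_k$, where $\mathcal Z\subset\R^d$ is compact and non-empty. Every game has a value if and only if, for each $k$, the set $\mathcal Z$ lies in one of the half-spaces $\{\zeta_k\ge-1\}$ and $\{\zeta_k\le-1\}$. Indeed, the sublinear function $F$ is non-decreasing in $v_k$ exactly when $F(-e_k)\le0$, and non-increasing exactly when $F(e_k)\le0$.
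\item \emph{A Sharpe ratio loading}, in the spirit of \cite{DP}. Let $f=\kappa_t(z^2+\|v\|^2_\lambda)^{1/2}$ with $\kappa\ge0$ bounded and predictable. Every game has a value at all times if and only if $\kappa_t^2\le\min_k\lambda^{(k)}_t$ a.e. This bound makes $F$ non-decreasing. If it fails for the index $k$, then $F_{t,y,0}(xe_k)=\kappa_t(\lambda^{(k)}_t)^{1/2}|x|+\lambda^{(k)}_tx$ is not monotone in $x$.
\end{itemize}

\subsection{The summed condition on the jump kernel}\label{sec:sum}
Take $d=2$ and $\lambda^{(1)}=\lambda^{(2)}=1$, and consider
\[
f_1(v)=2(v_1-v_2),\qquad f_2(v)=2|v_1-v_2| .
\]
Both satisfy $f(v)-f(v')\le\zeta\cdot(v-v')$ with $\zeta=\pm(2,-2)$. For $f_1$ the sign is $+$, and for $f_2$ it is the sign of $v_1-v_2$. Since $\zeta^{(1)}+\zeta^{(2)}=0>-1$, both drivers satisfy assumption (H5) of \cite{EH}.

For $f_1$, the density of the signed measure is $3^{N^{(1)}_T}(-1)^{N^{(2)}_T}$. Hence $\cE^{f_1}_{0,T}\big(\one_{\{N^{(2)}_T=1\}}\big)=-Te^T<0$, and comparison fails. Take the regular pair $U=-L=\one_{[0,T)}$. Then $Y^{f_1}\equiv0$. The driver \eqref{linear} equals $1+y$ at $v=0$, so
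\[
\lV_t=\uV_t=\widehat Y_t=(e^{T-t}-1)\wedge1 .
\]
The game thus has a value, and it is not $Y^{f_1}$. The rule for ties in \eqref{payoff} matters here. If simultaneous stopping paid $U$, a change of sign would exchange the players, and the value would be $-\widehat Y_t$.

For $f_2$, the function $F(x,0)=2|x|+x$ is not monotone. By Lemma \ref{lem:geom}(iii) and Theorem \ref{thm:main}, there is a regular pair of barriers with $\lV_0<\uV_0$.

For $d\ge2$, the comparison theorem and the characterization of the value in \cite[Sections 4 and 5.2]{EH} therefore need a lower bound on each $\zeta^{(k)}$. A bound on their sum is not enough.

\section{Perspective}
Three questions remain open. First, when \textbf{(H4)} fails, we have bounds on $\lV$ and $\uV$, and Corollary \ref{cor:one} identifies one of them in special cases, but we have no general equation for them. Second, our proofs proceed from one jump to the next, so L\'evy processes of infinite activity call for another argument. Third, we assumed that $A_T$ is bounded, and it would be useful to know which exponential moments can replace this assumption.

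\end{document}
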